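\documentclass[conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsfonts, amsthm}

\DeclareMathOperator{\wt}{wt}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\newtheoremstyle{plainbold}{3pt}{3pt}{}{}{\bfseries}{:}{.5em}{}
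\theoremstyle{plainbold}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Gilbert--Varshamov Bound Is Tight for Tensor Rank Minimization over Large Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many linear measurements are needed when one fixed set of sensing tensors must recover every tensor of order $d\geq3$, dimension $n$ and rank at most $r$ over a finite field. About $nrd$ measurements are known to recover a random such tensor, and for low-rank matrices the worst case costs asymptotically no more than the random case. We show that for tensors it costs twice as much. If the field is sufficiently large and $r/n^{d-2}\to\infty$, the smallest number of measurements is $(1+o(1))\min\{2nrd,n^d\}$. In particular, the best rate of a linear code with minimum tensor rank $\delta n^{d-1}$ tends to $1-d\delta$, which is the Gilbert--Varshamov bound. We also find the number of measurements needed over a symmetric channel. To first order, noise requires no additional measurements until it corrupts half of them.
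\end{abstract}

\section{Introduction}

Rank minimization reconstructs a matrix or a tensor from linear measurements by returning the consistent array of least rank. Two guarantees may be asked of it. The weaker one is that a randomly chosen low-rank array is recovered with high probability. The stronger one is that a single set of sensing arrays recovers all low-rank arrays. The second is the guarantee of coding theory: it holds up to rank $r$ exactly when the kernel of the measurements is a code whose nonzero words have rank larger than $2r$.

For $n\times n$ matrices both questions are settled. About $2nr-r^2$ measurements recover a random matrix of rank $r$~\cite{TBD12}. Over an algebraically closed field, recovering all such matrices takes $4nr-4r^2$ measurements, which is almost twice as many when $r\ll n$. This penalty disappears over every finite field, however large, because the maximum rank distance codes of Delsarte, Gabidulin and Roth need only $2nr$ measurements~\cite{D78,G85,R91}.

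Emad and Milenkovic~\cite{EM11} treated the first question for tensors of order $d$ over $\F$. They showed that about $nrd$ random measurements suffice, and gave a converse and bounds for noisy measurements. The second question goes back to Roth~\cite{R91,R96}. Random codes, which attain the Gilbert--Varshamov bound, use $2nrd$ measurements. The Singleton bound demands $2nr$, and the sphere-packing bound never demands more than $nrd$. The known algebraic constructions~\cite{R96,FS12,BCF26} use a number of measurements superlinear in $r$. To our knowledge, it has remained open whether the factor of two can be removed for tensors as it is for matrices.

We show that it cannot be removed, or even reduced, when $q$ is large and $r$ grows faster than $n^{d-2}$. This range of ranks includes all codes of constant rate. For minimum rank $\delta n^{d-1}$, the optimal rate of a linear code tends to $1-d\delta$, while the Singleton and sphere-packing bounds allow rates $1-\delta$ and at least $1-d\delta/2$. More generally, $(1+1/\ell)nrd$ measurements are necessary and sufficient to confine the candidates to an affine space of dimension less than $\ell$. If each measurement is corrupted with probability $\epsilon$, recovering every tensor reliably takes $\max\{2,1/(1-\epsilon)\}\,nrd$ measurements.

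The main result is the converse. It has to produce a low-rank tensor with factors in $\F$ inside an arbitrary subspace, and the matrix case shows that counting dimensions cannot do this. We start from rank-one tensors that sum to zero and deform them along a curve defined over $\F$. The idea of deforming a decomposition of zero, and the decomposition that we use, come from the work of Buczy\'nski and Micha{\l}ek~\cite{BM26} on maximal rank over real and algebraically closed fields. In their setting the deformations span the whole tensor space. In ours there are far fewer deformations, and the measurements may be chosen against them. The new step is to show that, for any measurements, a suitably restricted family of deformations is transversal to the kernel (Lemmas~\ref{lem:dir} and~\ref{lem:exp}).

The converse requires $q$ to be exponential in the number of measurements. It does not settle the problem for a fixed field, or for $r=O(n^{d-2})$.

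Section~\ref{sec:model} gives the model and four lemmas. Section~\ref{sec:free} treats exact measurements and tensor codes, and Section~\ref{sec:noisy} treats noisy measurements.

\section{The Model}\label{sec:model}

We write tensors in bold capitals, vectors in bold lowercase, and sets and subspaces in calligraphic letters. Let $q$ be a prime power, let $d\geq3$, and let $[n]=\{1,\dots,n\}$. The rank of $\bT\in(\F^n)^{\otimes d}$ is the least number of tensors $\bx_1\otimes\cdots\otimes\bx_d$, with all $\bx_j\in\F^n$, whose sum is $\bT$. Let $\cT_r$ be the set of tensors of rank at most $r$. Listing the factors gives~\cite[Lemma 1]{EM11}
\begin{equation}\label{eq:count}
|\cT_r|\leq q^{nrd}.
\end{equation}

A multiset $\cM=\{\mathbf M^{(1)},\dots,\mathbf M^{(m)}\}$ of sensing tensors defines the linear map
\[
L(\bT)=\big(\langle\mathbf M^{(1)},\bT\rangle,\dots,\langle\mathbf M^{(m)},\bT\rangle\big)\in\F^m .
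\]
In contrast to~\cite{EM11}, the multiset $\cM$ is fixed first and may be designed in any way. The unknown tensor $\bT^*\in\cT_r$ is then arbitrary.

In the noise-free scenario the decoder sees $L(\bT^*)$. Call $\cM$ \emph{$(r,\ell)$-resolving} if no $\ell+1$ affinely independent tensors in $\cT_r$ have the same measurements, and let $m_\ell$ be the least size of such a multiset. For $\ell=1$ this says that $L$ is injective on $\cT_r$, that is, rank minimization recovers every $\bT^*\in\cT_r$. For general $\ell$ it is a necessary condition for decoding with lists of size $\ell$.

In the noisy scenario the decoder sees $\tilde{\mathbf y}=L(\bT^*)+\bw$. The entries of $\bw$ are independent. Each is zero with probability $1-\epsilon$ and is otherwise uniform on $\F\setminus\{0\}$. We write $P_{\max}$ for the largest probability of error over all $\bT^*\in\cT_r$.

In asymptotic statements $d$, $\ell$ and $\epsilon$ are fixed and $n\to\infty$. The asymptotic converses assume that
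\begin{equation}\label{eq:regime}
r/n^{d-2}\to\infty\qquad\text{and}\qquad q\geq d^{\,6\ell n^d}.
\end{equation}

To make generic choices precise, let $\K$ be the field of rational functions over $\F$ in countably many indeterminates. An array is \emph{generic} if its entries are distinct indeterminates that are not used elsewhere. We extend $\F$-linear maps and subspaces to $\K$ without changing their names. A subspace is \emph{defined over} a subfield if it has a basis over that subfield, or equivalently if its reduced echelon basis has entries there. Substituting values for indeterminates cannot increase the rank of a polynomial matrix. The dimension of $\cE$ \emph{modulo} $\cN$ means $\dim\,(\cE+\cN)/\cN$.

For a tuple $\cA=(\cA_1,\dots,\cA_d)$ of subspaces of $\F^n$, put
\[
\cD(\cA)=\sum_{i=1}^d\F^n\otimes\cdots\otimes\cA_i\otimes\cdots\otimes\F^n ,
\]
with $\cA_i$ in mode $i$, and use the same notation over $\K$. Fix an integer $k\geq1$. Given an array $\bu=(\bu_{j,\alpha})_{j\in[d],\alpha\in[k]}$ of vectors of length $n$, let $\cU_j$ be the span of $\bu_{j,1},\dots,\bu_{j,k}$. The \emph{star} of $\bu$, with respect to $\cA$, is
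\[
\cS(\bu)=\sum_{i=1}^d\cU_1\otimes\cdots\otimes\cA_i\otimes\cdots\otimes\cU_d\ \subseteq\ \cD(\cA).
\]
It is spanned by at most $dnk^{d-1}$ tensors whose entries are polynomials of degree $d-1$ in $\bu$.

The converse rests on four lemmas. The first says that a star consists of the first-order deformations of a short decomposition of zero. For $d=3$ this decomposition is~\cite[Lemma 3.1]{BM26}, and the same construction works in every order.

\begin{lemma}[Cancellation]\label{lem:can}
Let $q>2$, and let $\cA$ and $\bu$ be defined over $\F$. There is a polynomial map $\Phi$ of degree at most $d$ from an $\F$-vector space to $\cD(\cA)$ such that $\Phi(\mathbf 0)=\mathbf 0$, every value of $\Phi$ has rank at most $k^{d-1}+k$, and the linear part of $\Phi$ has image $\cS(\bu)$.
\end{lemma}
\begin{proof}
Since $q>2$, the vectors without zero entries span $\F^k$. Choose a basis $\bb_1,\dots,\bb_k$ among them, with dual basis $\bb_1^*,\dots,\bb_k^*$. Write $\circ$ for the entrywise product, and consider the $k^{d-1}$ tuples
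\[
(\bb^*_{\alpha_1},\dots,\bb^*_{\alpha_{d-1}},\ \bb_{\alpha_1}\circ\cdots\circ\bb_{\alpha_{d-1}}).
\]
The sum of their outer products has entry $\prod_{j<d}\sum_\alpha b^*_\alpha(s_j)b_\alpha(s_d)$ at position $(s_1,\dots,s_d)$. This is one if all $s_j$ are equal, and zero otherwise. Adding the $k$ tuples $(\be_s,\dots,\be_s,-\be_s)$, where $\be_s$ is a standard basis vector, makes the sum zero.

If any one mode $i$ is omitted, the remaining outer products span $(\F^k)^{\otimes(d-1)}$. This is clear for $i=d$. For $i<d$ it holds because the last vector runs through a basis as $\alpha_i$ varies.

Apply the linear map $\be_\alpha\mapsto\bu_{j,\alpha}$ in each mode $j$, and call the resulting tuples $(\bx_1^\nu,\dots,\bx_d^\nu)$. Then
\[
\Phi(\bz)=\sum_\nu\bigotimes_{j=1}^d(\bx_j^\nu+\bz_j^\nu),\qquad \bz_j^\nu\in\cA_j,
\]
has all the stated properties.
\end{proof}

The measurements may be concentrated on some directions of the tensor space. The next lemma discards those directions.

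\begin{lemma}[Choice of Directions]\label{lem:dir}
Let $m+\ell\leq n^d$ and $\sigma=(m+\ell)/(nd)$. For every $L$ there is a tuple $\cA$, defined over $\F$, such that $\cD=\cD(\cA)$ satisfies $\dim(\cD\cap\ker L)\geq\ell$, and
\begin{equation}\label{eq:stable}
\dim L(\cD)-\dim L(\cD(\cB))\leq\sigma\sum_{i=1}^d\dim\cA_i/\cB_i
\end{equation}
for all $\K$-subspaces $\cB_i\subseteq\cA_i$.
\end{lemma}
\begin{proof}
For tuples of subspaces of $\K^n$, define
\[
\varphi(\cB)=\sigma\sum_i\dim\cB_i-\dim L(\cD(\cB)).
\]
We have $\cD(\cB+\cB')=\cD(\cB)+\cD(\cB')$ and $\cD(\cB\cap\cB')\subseteq\cD(\cB)\cap\cD(\cB')$. Hence
\[
\varphi(\cB+\cB')+\varphi(\cB\cap\cB')\geq\varphi(\cB)+\varphi(\cB').
\]
As in the construction of Harder and Narasimhan~\cite{HN75}, the maximizers of $\varphi$ are therefore closed under sums, and there is a unique largest maximizer $\cA$. It is fixed by every permutation of the indeterminates. The entries of its reduced echelon bases are then fixed as well, so they are constants. Inequality~\eqref{eq:stable} is the statement $\varphi(\cB)\leq\varphi(\cA)$.

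Comparison with the tuple of full spaces gives $\varphi(\cA)\geq\sigma nd-m=\ell$. Since $\sigma\leq n^{d-1}/d$,
\begin{align*}
\dim\cD&\geq n^{d-1}\max_i\dim\cA_i\\
&\geq\sigma\sum_i\dim\cA_i\geq\dim L(\cD)+\ell .\qedhere
\end{align*}
\end{proof}

For this choice of $\cA$ and an $\F$-subspace $\cN\subseteq\cD$, let $h(\cN)$ be the dimension of a generic star modulo $\cN$. We now show that a generic star occupies a definite fraction of every quotient of $L(\cD)$.

\begin{lemma}[Expansion]\label{lem:exp}
Every $\F$-subspace $\cN$ with $\cD\cap\ker L\subseteq\cN\subseteq\cD$ satisfies $\dim\cD/\cN\leq\tau\,h(\cN)$, where
\[
\tau=\frac{\sigma}{k^{d-1}}+d^2\lceil n/k\rceil^{d-2}.
\]
\end{lemma}
\begin{proof}
Let $\bu$ be generic. Let $\cW\subseteq\cD$ be the sum, over ordered pairs $i\neq j$, of the tensor products that have $\cA_i$ in mode $i$, $\cU_j$ in mode $j$, and $\K^n$ in the other modes. Split the standard basis in each of those $d-2$ modes into blocks of size at most $k$. This covers each summand by $\lceil n/k\rceil^{d-2}$ stars. Each of them is a specialization of a generic star, so
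\begin{equation}\label{eq:slab}
\dim\,(\cW+\cN)/\cN\leq d^2\lceil n/k\rceil^{d-2}h(\cN).
\end{equation}

For $i\in[d]$ and $\alpha=(\alpha_j)_{j\neq i}\in[k]^{d-1}$, let $\cE_{i,\alpha}$ be the product that has $\cA_i$ in mode $i$ and $\bu_{j,\alpha_j}$ in every mode $j\neq i$. These $dk^{d-1}$ spaces sum to $\cS(\bu)$. Define $\cW_{i,\alpha}\subseteq\cW$ in the same way as $\cW$, but with $\bu_{j,\alpha_j}$ removed from the generators of $\cU_j$ for all $j\neq i$. The space $\cU_i$ is left unchanged.

Every $\cE_{i',\alpha'}$ with $(i',\alpha')\neq(i,\alpha)$ lies in $\cW_{i,\alpha}$. Indeed, if $i'\neq i$, its factor in mode $i$ belongs to $\cU_i$. If $i'=i$, then $\alpha'_j\neq\alpha_j$ for some $j\neq i$, and $\bu_{j,\alpha'_j}$ was not removed. Let $g_i$ be the dimension of $\cE_{i,\alpha}$ modulo $\cN+\cW_{i,\alpha}$. By symmetry it does not depend on $\alpha$. Adding the spaces $\cE_{i,\alpha}$ to $\cN$ one at a time gives
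\begin{equation}\label{eq:fibers}
h(\cN)\geq k^{d-1}\sum_{i=1}^dg_i .
\end{equation}

We next find $\cB_i\subseteq\cA_i$ of codimension $g_i$ such that
\begin{equation}\label{eq:dead}
\cD(\cB)\subseteq\cN+\cW .
\end{equation}
The argument is a multilinear form of Flanders' argument for matrix spaces of bounded rank~\cite{F62}. For notational convenience take $i=1$. Let $\alpha=(1,\dots,1)$ and $\bx_j=\bu_{j,1}$. For $\bv_2,\dots,\bv_d\in\F^n$ and a new variable $\theta$, consider the linear map
\[
G(\theta):\ \ba\mapsto\ba\otimes\bigotimes_{j=2}^d(\bx_j+\theta\bv_j)
\]
from $\cA_1$ to $\cD/(\cN+\cW_{1,\alpha})$. Put $\cB_1=\ker G(0)$. This space has codimension $g_1$ and does not depend on the $\bv_j$.

The indeterminates in $\bx_2,\dots,\bx_d$ do not occur in the generators of $\cN+\cW_{1,\alpha}$. Thus $G(\theta)$ is a specialization of $G(0)$, and both have rank $g_1$. Choose a $g_1\times g_1$ minor that is nonzero at $\theta=0$. By Cramer's rule, each $\ba\in\cB_1$ is the constant term of a power series $\ba(\theta)$, with coefficients in $\cA_1$, such that $G(\theta)\ba(\theta)=\mathbf 0$. Modulo $\cN+\cW$, every term of this identity that contains some $\bx_j$ vanishes. What remains is
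\[
\theta^{d-1}\,\ba(\theta)\otimes\bv_2\otimes\cdots\otimes\bv_d\equiv\mathbf 0 .
\]
The coefficient of $\theta^{d-1}$ gives $\ba\otimes\bv_2\otimes\cdots\otimes\bv_d\in\cN+\cW$. The $\bv_j$ were arbitrary and the other modes are treated alike, so~\eqref{eq:dead} holds.

Finally,
\begin{align*}
\dim\cD/(\cN+\cW)&\stackrel{(a)}{\leq}\dim L(\cD)-\dim L(\cD(\cB))\\
&\stackrel{(b)}{\leq}\sigma\sum_ig_i\stackrel{(c)}{\leq}\frac{\sigma}{k^{d-1}}\,h(\cN),
\end{align*}
where $(a)$ uses~\eqref{eq:dead} and $\cD\cap\ker L\subseteq\cN$, $(b)$ is~\eqref{eq:stable}, and $(c)$ is~\eqref{eq:fibers}. Adding~\eqref{eq:slab} completes the proof.
\end{proof}

The last lemma turns expansion into exact spanning with only an additive loss. Its proof adapts a stationarity argument from the theory of secant varieties~\cite{A87,BC23}.

\begin{lemma}[Spanning]\label{lem:span}
Let $\cQ$ be a finite-dimensional $\F$-space. For $0\leq a\leq\ell$, let $\cE_a(\bu)\subseteq\cQ$ be spanned by at most $b$ vectors whose entries are polynomials in $\bu$ over $\F$. Let $h_a(\cN)$ be its dimension modulo $\cN$ for generic $\bu$. Suppose that, for some $\tau'\geq0$,
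\[
\dim\cQ/\cN\leq\tau'\sum_{a=0}^{\ell}h_a(\cN)
\]
for every $\F$-subspace $\cN\subseteq\cQ$. Then $\cQ$ is spanned by $t=\lfloor\tau'\rfloor+1+(\ell+1)b$ generic members of each of the $\ell+1$ families, taken together.
\end{lemma}
\begin{proof}
A \emph{layer} consists of one generic member of each family. Let $\cN_j$ be the sum of $j$ layers, and let $\bu$ be a further generic array. The dimension of $\cE_a(\bu)$ modulo $\cN_j$ is nonincreasing in $j$ and lies between $0$ and $b$. There is therefore an integer $j$ with $\tau'<j\leq t$ such that
\[
\cK_a:=\cE_a(\bu)\cap\cN_j=\cE_a(\bu)\cap\cN_{j+1}\quad\text{for all }a .
\]
By symmetry, any $j$ of the $j+1$ layers give the same intersection. Exchanging layers one at a time, we see that $\cK_a$ is unchanged when all $j$ layers are replaced by new ones. Its reduced echelon basis thus involves only $\bu$.

Choose a basis of each $\cK_a$ with entries in $\F[\bu]$. Expand these vectors in monomials, and let $\cN$ be the $\F$-span of all the coefficient vectors. The space $\cN_j$ is defined by linear equations that do not involve $\bu$, so it contains every coefficient vector. Hence $\cK_a\subseteq\cN\subseteq\cN_j$, and $h_a(\cN)$ equals the dimension of $\cE_a(\bu)$ modulo $\cN_j$. Since $\cN$ is defined over $\F$, it lies in the sum of any $j$ layers.

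Take one of the members that make up $\cN_j$, say from family $a$. Replacing it by a new member gives $j$ layers that do not involve its indeterminates. Their sum contains $\cN$ and all the other members. The chosen member therefore has dimension at least $h_a(\cN)$ modulo $\cN$ and the others. It follows that
\[
j\sum_ah_a(\cN)\leq\dim\cQ/\cN\leq\tau'\sum_ah_a(\cN).
\]
As $j>\tau'$, all three quantities are zero. Thus $\cN_j=\cQ$.
\end{proof}

\section{Noise-free Scenario}\label{sec:free}

\subsection{Converse}

We use two facts about curves. By B\'ezout's inequality~\cite{H83}, an irreducible component of the common zeros of $s$ polynomials of degree at most $d$ has degree at most $d^s$. By the effective Weil estimate of Cafure and Matera~\cite[Theorem 7.1]{CM06}, an absolutely irreducible affine curve over $\F$ of degree at most $\Delta$, where $q>4\Delta^2$, has at least
\begin{equation}\label{eq:weil}
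q-\Delta^2\sqrt q-5\Delta^{13/3}
\end{equation}
points with coordinates in $\F$.

\begin{theorem}[Converse I]\label{thm:conv}
For all $d\geq3$, $\ell\geq1$ and $\eta>0$ there is a constant $C=C(d,\ell,\eta)$ with the following property. Let $1\leq m\leq n^d-\ell$ and $q\geq d^{\,6\ell(m+\ell)}$. For any $m$ sensing tensors over $\F$, there are $\ell+1$ affinely independent tensors with identical measurements, each of rank at most
\begin{equation}\label{eq:main}
(1+\eta)\,\frac{\ell}{\ell+1}\cdot\frac{m}{nd}+Cn^{d-2}.
\end{equation}
Consequently, under~\eqref{eq:regime},
\[
m_\ell\geq(1-o(1))\min\{(1+1/\ell)\,nrd,\ n^d\}.
\]
\end{theorem}
\begin{proof}
Fix $k$ with $k^{2-d}\leq\eta$, which is possible because $d\geq3$. Take $\cA$ and $\cD$ from Lemma~\ref{lem:dir}. Choose linearly independent $\bC_1,\dots,\bC_\ell$ in $\cD\cap\ker L$, and let $\cC$ be a complement of their span in that space. Let $\cQ$ be the quotient of $(\cD/\cC)^{\ell+1}$ by its diagonal. Then
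\[
\dim\cQ=\ell\,(\dim L(\cD)+\ell)\leq\ell(m+\ell).
\]
For $0\leq a\leq\ell$, let $\iota_a:\cD\to\cQ$ place a tensor in coordinate $a$, and put $\cE_a(\bu)=\iota_a(\cS(\bu))$.

We first check the hypothesis of Lemma~\ref{lem:span}. Let $\cN$ be an $\F$-subspace of $\cQ$, and let $\cN^a=\iota_a^{-1}(\cN)$. Then $\cN^a\supseteq\cC$ and $h_a(\cN)=h(\cN^a)$. Adding $\bC_1,\dots,\bC_\ell$ to $\cN^a$ gives a space to which Lemma~\ref{lem:exp} applies, and does not increase $h$. Since stars span $\cD$, we also have $h(\cN^a)\geq1$ unless $\cN^a=\cD$. In either case,
\[
\dim\cD/\cN^a\leq(\tau+\ell)\,h_a(\cN).
\]
Any $\ell$ of the spaces $\iota_a(\cD)$ span $\cQ$. Averaging over the omitted index gives
\[
\dim\cQ/\cN\leq\frac{\ell}{\ell+1}\sum_a\dim\cD/\cN^a .
\]
Lemma~\ref{lem:span} thus applies with $\tau'=\ell(\tau+\ell)/(\ell+1)$ and $b=dnk^{d-1}$. It shows that $\cQ$ is spanned by the images of $t$ generic stars in each coordinate, where
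\begin{equation}\label{eq:t}
t\leq\frac{\ell}{\ell+1}\cdot\frac{m}{nd\,k^{d-1}}+C'n^{d-2}
\end{equation}
and $C'$ depends only on $d$, $k$ and $\ell$. Here we used $n\leq n^{d-2}$. The spanning is witnessed by a nonzero minor of degree at most $(d-1)\dim\cQ<q$. This minor is nonzero at some point over $\F$, so the stars may be taken over $\F$.

For each $a$, add the $t$ maps that Lemma~\ref{lem:can} gives for the stars in coordinate $a$, using separate variables for all stars. Call the sum $\Phi_a$. Its values lie in $\cD$ and have rank at most $t(k^{d-1}+k)$. By~\eqref{eq:t}, this is at most~\eqref{eq:main} for a suitable $C$. The map $\Psi=\sum_a\iota_a\Phi_a$ has degree at most $d$ and vanishes at the origin, and its linear part is onto $\cQ$. Restrict the variables $\bz$ to an $\F$-subspace on which the linear part is an isomorphism.

Put $\mathbf c=\sum_{a=1}^\ell\iota_a(\bC_a)$, and consider the system
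\begin{equation}\label{eq:curve}
\Psi(\bz)=\theta\,\mathbf c .
\end{equation}
It has $\dim\cQ$ equations in the $\dim\cQ+1$ unknowns $(\bz,\theta)$. The origin is a solution at which the Jacobian with respect to $\bz$ is invertible. Over the algebraic closure, the origin therefore lies on exactly one irreducible component $\Gamma$ of the solution set, and $\Gamma$ is a curve on which $\theta$ is not constant. The Frobenius map permutes the components and fixes the origin, so it fixes $\Gamma$. Thus $\Gamma$ is absolutely irreducible and defined over $\F$.

The degree of $\Gamma$ is at most $\Delta=d^{\,\ell(m+\ell)}$. We have $\Delta\geq9$ and $q\geq\Delta^6$. By~\eqref{eq:weil}, the number of points of $\Gamma$ over $\F$ is at least
\[
q\,(1-\Delta^{-1}-5\Delta^{-5/3})>q/2>\Delta .
\]
At most $\Delta$ of them lie on the hyperplane $\theta=0$. Take one with $\theta\neq0$, and let $\bT_a=\Phi_a(\bz)$. Equation~\eqref{eq:curve} says that
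\[
\bT_a-\bT_0\in\theta\,\bC_a+\cC,\qquad a=1,\dots,\ell .
\]
These differences are linearly independent and lie in $\ker L$. This proves the first claim.

Under~\eqref{eq:regime}, an $(r,\ell)$-resolving multiset must therefore have $m>n^d-\ell$, or else the quantity~\eqref{eq:main} must exceed $r$. The second claim follows because $\eta$ is arbitrary.
\end{proof}

\begin{remark}
The finiteness of the field is needed only for~\eqref{eq:weil}. Over $\mathbb R$, $\mathbb C$ or $\mathbb Q_p$, the inverse function theorem solves~\eqref{eq:curve} for small $\theta\neq0$. Theorem~\ref{thm:conv} therefore holds over these fields too. For $d=2$, Lemma~\ref{lem:can} spends $2k$ terms on a star of dimension about $2nk$. This loses a factor of two, in agreement with the existence of maximum rank distance codes.
\end{remark}

\begin{remark}
If one must recover the larger class of tensors of border rank at most $r$, defined over the algebraic closure, the factor of two appears over every field and for much smaller ranks. Take $\cA_i=\F^n$, with $k^{d-1}+k\leq r$ and $2k\leq n$. By Lemma~\ref{lem:can} over the closure, each element of a star is the value at $\theta=0$ of some polynomial $\Phi(\theta\bz)/\theta$. It thus has border rank at most $r$. For $d\geq3$, the stars of two disjoint sets of $k$ standard basis vectors have disjoint supports, and $L$ must be injective on their direct sum. Hence $m\geq2d(n-k)k^{d-1}$. For the largest admissible $k$, this is $(2-o(1))nrd$ whenever $r\to\infty$ and $r=o(n^{d-1})$.
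\end{remark}

\subsection{Achievability}

The matching bound is the usual random coding argument.

\begin{theorem}[Achievability I]\label{thm:ach}
For all $n$, $r$ and $q$,
\begin{equation}\label{eq:gv}
m_\ell\leq(1+1/\ell)\log_q|\cT_r|+1\leq(1+1/\ell)\,nrd+1 .
\end{equation}
Consequently, under~\eqref{eq:regime},
\[
m_\ell=(1+o(1))\min\{(1+1/\ell)\,nrd,\ n^d\}.
\]
\end{theorem}
\begin{proof}
Draw $m$ sensing tensors independently and uniformly. The images under $L$ of linearly independent tensors are then independent and uniform in $\F^m$. Any given $\ell+1$ affinely independent tensors thus have equal measurements with probability $q^{-\ell m}$. By the union bound, a resolving multiset exists when $|\cT_r|^{\ell+1}q^{-\ell m}<1$. With~\eqref{eq:count}, this gives~\eqref{eq:gv}. Reading all entries gives $m_\ell\leq n^d$, and Theorem~\ref{thm:conv} gives the lower bound.
\end{proof}

\begin{remark}[Tensor Codes]
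Fix $0<\delta<1/d$ and let $q\geq d^{\,6n^d}$. By Theorem~\ref{thm:conv} with $\ell=1$, every nonzero linear code of redundancy $m\geq1$ contains a nonzero word of rank at most $(1+\eta)m/(nd)+2Cn^{d-2}$. By Theorem~\ref{thm:ach}, redundancy $2nrd+1$ suffices for minimum rank larger than $2r$. The largest rate of a linear code with minimum rank at least $\delta n^{d-1}$ therefore tends to $1-d\delta$ as $n\to\infty$.
\end{remark}

\section{Noisy Scenario}\label{sec:noisy}

Let
\[
H_q(x)=x\log_q\frac{q-1}{x}+(1-x)\log_q\frac1{1-x}
\]
be the $q$-ary entropy function. The channel has capacity $1-H_q(\epsilon)$ symbols per use. As in~\cite{EM11}, we write $\lambda(\epsilon,q)=1/(1-H_q(\epsilon))$. This tends to $1/(1-\epsilon)$ as $q\to\infty$.

\subsection{Converse}

\begin{theorem}[Converse II]\label{thm:conv2}
Let $0\leq\epsilon<1$. Assume~\eqref{eq:regime} with $\ell=1$, and let $2nrd\leq n^d$. If $P_{\max}\to0$ for some sensing tensors and some decoder, then
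\[
m\geq(1-o(1))\max\{2,\lambda(\epsilon,q)\}\,nrd .
\]
\end{theorem}
\begin{proof}
Two distinct tensors of $\cT_r$ with equal measurements force $P_{\max}\geq1/2$. Hence $m\geq m_1\geq(2-o(1))nrd$ by Theorem~\ref{thm:conv}. Combining this bound on $m_1$ with~\eqref{eq:gv} also gives
\[
\log_q|\cT_r|\geq(1-o(1))\,nrd .
\]
Now let $\bT^*$ be uniform on $\cT_r$. As in~\cite{EM11}, Fano's inequality~\cite{CT06} yields
\[
(1-P_{\max})\log_q|\cT_r|-1\leq m\,(1-H_q(\epsilon)).
\]
Thus $m\geq(1-o(1))\lambda(\epsilon,q)\,nrd$ as well.
\end{proof}

\subsection{Achievability}

Protecting the $2nrd$ measurements of Theorem~\ref{thm:ach} with a channel code would take $2\lambda(\epsilon,q)nrd$ measurements. We show that the product of the two factors can be replaced by their maximum. We use the decoder
\begin{equation}\label{eq:dec}
\hat\bT=\arg\min_{\bT\in\cT_r}d_H(L(\bT),\tilde{\mathbf y}),
\end{equation}
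where $d_H$ is the Hamming distance, and we write $\wt$ for the Hamming weight.

Fix $\gamma>0$ with $\epsilon+\gamma\leq1-1/q$. Given $\bT^*$, call a nonzero $\bV\in\cT_r-\bT^*$ \emph{confusing} for the noise $\bw$ if
\[
d_H(L(\bV),\bw)\leq\wt(\bw)\leq(\epsilon+\gamma)m .
\]
The decoder can fail only if $\wt(\bw)>(\epsilon+\gamma)m$ or some tensor is confusing.

\begin{lemma}\label{lem:noise}
Suppose that $\wt(L(\bV))>\gamma m$ for all nonzero $\bV\in\cT_r-\bT^*$. If $m$ is large in terms of $\gamma$ and $\ell$, then any fixed subspace $\cE$ of dimension less than $\ell$ contains a confusing tensor with probability at most $\beta=(m+1)^\ell e^{-\gamma^3m/4}$.
\end{lemma}
\begin{proof}
Order the nonzero elements of $\cE\cap(\cT_r-\bT^*)$. For $\mathcal I\subseteq[m]$, let $\bV_{\mathcal I}$ be the first of them whose measurements agree with $\bw$ on $\mathcal I$, if there is one.

Suppose that $\bV\in\cE$ is confusing, and let $\mathcal J$ be the set on which $L(\bV)$ agrees with $\bw$. Choose $\mathcal I\subseteq\mathcal J$ with $|\mathcal I|<\ell$ such that, as functionals on $\cE$, the measurements in $\mathcal I$ span those in $\mathcal J$. Then $\bV_{\mathcal I}$ exists, and $L(\bV_{\mathcal I})$ agrees with $\bw$ on all of $\mathcal J$. Hence $\bV_{\mathcal I}$ is confusing too.

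Now fix $\mathcal I$ and condition on the entries of $\bw$ in $\mathcal I$. If $\bV_{\mathcal I}$ exists, this determines $\bv=L(\bV_{\mathcal I})$, and
\[
d_H(\bv,\bw)-\wt(\bw)\geq-\ell+\!\!\sum_{i\notin\mathcal I,\ v_i\neq0}\!\!\big(\mathbf 1_{w_i=0}-\mathbf 1_{w_i=v_i}\big).
\]
The sum has at least $\gamma m-\ell$ independent terms in $[-1,1]$, each with mean $1-\epsilon q/(q-1)\geq\gamma$. By Hoeffding's inequality~\cite{H63}, for large $m$ the right side is nonpositive with probability at most $e^{-\gamma^3m/4}$. There are at most $(m+1)^\ell$ choices of $\mathcal I$.
\end{proof}

\begin{theorem}[Achievability II]\label{thm:ach2}
Let $C_1>1$ and $r\geq1$. Suppose either that $q$ is fixed and $\epsilon<1-1/q$, or that $q\to\infty$ and $\epsilon<1$. If
\[
m\geq C_1\max\{2,\lambda(\epsilon,q)\}\,nrd,
\]
then there are $m$ sensing tensors for which the decoder~\eqref{eq:dec} has $P_{\max}\to0$ as $n\to\infty$.
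\end{theorem}
\begin{proof}
The functions $H_q$ are equicontinuous, and for large $n$ the capacity is bounded away from zero. We can therefore fix $\gamma>0$ such that, for large $n$, we have $\epsilon+\gamma\leq1-1/q$ and
\begin{align}
2nrd&\leq(1-H_q(\gamma)-\gamma)\,m,\label{eq:a}\\
nrd&\leq(1-H_q(\epsilon+\gamma)-\gamma)\,m.\label{eq:b}
\end{align}
Put $\ell=\lceil3/\gamma\rceil$, and draw the sensing tensors independently and uniformly. For $x\leq1-1/q$, a Hamming ball of radius $xm$ has at most $q^{H_q(x)m}$ elements. By~\eqref{eq:count} and~\eqref{eq:a}, the hypothesis of Lemma~\ref{lem:noise} holds for all $\bT^*$ at once, except with probability $q^{-\gamma m}$.

Take $\ell$ independent noise vectors $\bw_1,\dots,\bw_\ell$. For fixed $L$, let $\pi(\bT^*)$ be the probability that there are linearly independent $\bV_1,\dots,\bV_\ell$ with $\bV_i$ confusing for $\bw_i$. The restriction to independent tensors follows Zyablov and Pinsker~\cite{ZP81}. Their images under a random $L$ are independent and uniform, so~\eqref{eq:b} gives
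\[
\mathbb E_L\,\pi(\bT^*)\leq\big(q^{nrd}\,q^{(H_q(\epsilon+\gamma)-1)m}\big)^\ell\leq q^{-3m}.
\]
Sum over the at most $q^m$ choices of $\bT^*$ and apply Markov's inequality. For large $n$, we obtain one map $L$ such that, for every $\bT^*$, the hypothesis of Lemma~\ref{lem:noise} holds and $\pi(\bT^*)\leq q^{-m}$.

Fix this $L$ and any $\bT^*$, and let $p$ be the probability that some tensor is confusing. Suppose that $p>\beta$, and choose $\bV_1,\dots,\bV_\ell$ in turn as the noise vectors are revealed. By Lemma~\ref{lem:noise}, with conditional probability at least $p-\beta$ the vector $\bw_i$ has a confusing tensor outside the span of $\bV_1,\dots,\bV_{i-1}$. Hence $\pi(\bT^*)\geq(p-\beta)^\ell$. In all cases, then, $p\leq\beta+q^{-m/\ell}$, and
\[
P_{\max}\leq\Pr\big(\wt(\bw)>(\epsilon+\gamma)m\big)+\beta+q^{-m/\ell}.
\]
All three terms tend to zero.
\end{proof}

In the range of Theorem~\ref{thm:conv2}, the last two theorems show that $(1+o(1))\max\{2,1/(1-\epsilon)\}\,nrd$ measurements are necessary and sufficient. For $\epsilon\leq1/2$, the measurements needed to separate all low-rank tensors already suffice to correct the noise. For $\epsilon\geq1/2$, the channel capacity is the only constraint, and the worst tensor costs asymptotically no more than a random one.

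\end{document}
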